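# HIGHER-ORDER COMPOSED RADIAL EPIDERIVATIVES AND THE ORDER NEEDED TO CHARACTERIZE BENSON PROPER EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang defined a second-order epiderivative of a set-valued map by taking the radial cone of a radial cone. We iterate this construction and ask which order gives a necessary and sufficient condition for Benson proper efficiency. With $n<\infty$ decision variables, order $n+1$ suffices for every set-valued map, and order $n$ does not. Our main result concerns semialgebraic, or o-minimal, problems with $m\ge2$ objectives. The linear perturbations of the objective for which the condition of order $k$ accepts some improper point form a set of codimension at least $k+2-m$. If only points of generalized cone-convexity are counted, the codimension is at least $\max\{0,2k+2-m\}$, and this is sharp for all $k$ and $m$. Hence, after a generic perturbation of such a problem, order $m-1$ is exact at all feasible points, whatever the number of variables. For convex problems of this class, the best generic order is $\lfloor m/2\rfloor$.

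**Mathematics Subject Classification.** 90C29, 90C46, 90C26, 14P10.

**Keywords.** Set-valued optimization, composed radial epiderivatives, Benson proper efficiency, higher-order optimality conditions, genericity.

## 1. Introduction

A derivative is most useful in optimization when one condition stated through it is both necessary and sufficient for optimality. For global solutions of nonconvex problems, such a derivative must depend on the whole map. The radial derivatives of Taa [18] and Flores-Bazán [9] have this property, as do their higher-order versions in [1].

Second-order theory for set-valued maps has developed along two lines. Jahn *et al.* [10] used second-order contingent sets. Li *et al.* [12] and Wang *et al.* [20] instead composed two contingent cones, which keeps the derivative positively homogeneous. Zhang and Wang [22] composed two radial cones and applied the resulting epiderivative to Benson proper efficiency [2]. They obtained a necessary condition and a sufficient condition without convexity. These do not match, because the sufficient one requires a linear multiplier, which a nonconvex problem need not possess. This leaves open what the second radial cone adds to the first, and whether further compositions close the gap.

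We show that each composition recovers limit points lost in projecting a closed cone. For convex cones, this mechanism is known as conic expansion [15]. Liu and Pataki [13] and Lourenço *et al.* [14] bounded its length through chains of faces. Borwein and Moors [4] proved that a generic linear image of a closed convex cone is closed, and Dinh *et al.* [5] treated closed semialgebraic sets. Jiang and Sturmfels [11] described the exceptional hypersurface for the semidefinite cone. These genericity results concern one fixed set, and so one fixed candidate solution. A vector problem usually has a continuum of candidates, some of which may remain degenerate under every small perturbation. This also separates it from the scalar genericity theory of [3, 7].

Our aim is to bound the order needed at all candidates simultaneously. Let $(\mathrm R_k)$ be the condition of order $k$, applied to the objective restricted to the feasible set. We prove the following.

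* With $n<\infty$ variables, $(\mathrm R_{n+1})$ characterizes Benson proper efficiency for arbitrary data, and this order is optimal (Theorem 4.1 and Example 4.1).
* For o-minimal data with $m$ objectives, the linear perturbations for which $(\mathrm R_k)$ is insufficient at some point have codimension at least $k+2-m$. At points of generalized convexity the bound is $2k+2-m$ (Theorem 4.3). For $m\ge2$, the latter bound is attained whenever it is nonnegative (Example 4.2).
* In particular, for three objectives and o-minimal data, the second-order construction of [22] is generically exact without convexity. The first-order condition can be insufficient for every perturbation (Corollary 4.1 and Example 4.3).

The second statement is the main result. We do not know whether its nonconvex bound is sharp for $k\ge2$.

Section 2 fixes the problem and the tools. Section 3 introduces the epiderivatives and proves dimension estimates for cones. Section 4 contains the optimality conditions and the examples.

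## 2. Preliminaries and notations

Let $X,Y,Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones, with $C\ne\{0\}$. Their interiors may be empty. Other cones contain the origin but need not be convex. We write $D^+$ for the dual cone of $D$, and $C^{+i}$ for the continuous linear functionals that are positive on $C\setminus\{0\}$. The set
$$\Omega_C:=-C\setminus\{0\}$$
is convex. For $E\subset X$ and $F:E\to2^Y$, put $\operatorname{epi}F=\{(x,y):x\in E,\ y\in F(x)+C\}$.

**Definition 2.1.** (See [9, 18]) The radial cone of a set $S$ at $p\in S$ is $R(S,p)=\operatorname{clcone}(S-p)$.

For convex $S$, it equals the contingent cone $T(S,p)$.

**Definition 2.2.** (See [21]) $F$ is generalized $C$-convex at $p\in\operatorname{epi}F$ if $\operatorname{cone}(\operatorname{epi}F-p)$ is convex.

Given also $G:E\to2^Z$, we study
$$\text{(SP)}\qquad \operatorname{Min}_C F(x)\quad\text{s.t.}\quad x\in U:=\{x\in E:G(x)\cap(-D)\neq\emptyset\}.$$
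Let $F_U$ be the restriction of $F$ to $U$. A *feasible pair* is a pair $(x_0,y_0)$ with $x_0\in U$ and $y_0\in F(x_0)$.

**Definition 2.3.** (See [2]) A feasible pair $(x_0,y_0)$ is Benson proper efficient if
$$\operatorname{clcone}(F(U)+C-y_0)\cap\Omega_C=\emptyset.$$

The word *definable* refers to a fixed o-minimal expansion of the real field. The reader may replace it by *semialgebraic*. We use the following facts from [6].

1. Sets described by first-order formulas in definable data are definable.
2. A definable family of nonempty sets has a definable selection.
3. A definable set splits into finitely many cells on which finitely many given definable maps are $C^1$. Each cell is a $C^1$ submanifold that is definably diffeomorphic to a connected open set. A definable subset of $\mathbb R^s$ either has interior points, or has dimension less than $s$ and is nowhere dense and Lebesgue null. Taking closures preserves dimension.
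4. For a definable map, the points whose fibres have dimension $e$ form a definable set. The dimension of its preimage exceeds its own dimension by $e$.
5. A definable function of one variable has a limit in $[-\infty,\infty]$ at $+\infty$.

The empty set has infinite codimension.

**Lemma 2.1.** *Let $O\subset\mathbb R^s$ be open and definable. Let $\theta:O\times(0,\infty)\to\mathbb R$ be definable, with $\theta(a,r)\to0$ as $r\to\infty$ for each $a$. Then, for $a$ outside a definable set of dimension less than $s$, the function $\theta(\cdot,r)$ is differentiable at $a$ for all large $r$, and $\nabla_a\theta(a,r)\to0$.*

*Proof.* The function $\theta$ is $C^1$ outside a relatively closed definable set $\Delta$ of dimension at most $s$. For $a$ outside a set of dimension less than $s$, the fibre of $\Delta$ over $a$ is finite, and each $\partial_i\theta(a,r)$ has a limit as $r\to\infty$.

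If the assertion fails, then for some $i$ and some sign the limit of $\pm\partial_i\theta(a,r)$ is positive on a nonempty open set. This set is covered by the definable sets
$$O_j=\{a:(a,r)\notin\Delta\text{ and }\pm\partial_i\theta(a,r)\ge1/j\text{ for all }r\ge j\}.$$
By Baire's theorem, some $O_j$ has interior points, so it contains a segment $[a,a+\delta e_i]$ with $\delta>0$. Then $|\theta(a+\delta e_i,r)-\theta(a,r)|\ge\delta/j$ for all $r\ge j$, a contradiction. □

## 3. Higher-order composed radial epiderivatives

In this section, we define the epiderivatives and express their order as a dimension. We then estimate how rarely this dimension is large.

**Definition 3.1.** Let $(x_0,y_0)\in\operatorname{epi}F$ and $K_0=R(\operatorname{epi}F,(x_0,y_0))$. A *critical chain* of length $k\ge0$ is a list $u_1,\dots,u_k\in X$ such that
$$(u_i,0)\in K_{i-1},\qquad\text{where }K_i:=R(K_{i-1},(u_i,0)),\quad i=1,\dots,k.$$
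The *composed radial epiderivative of order $k+1$* along this chain is
$$D^{k+1}_{cr}F(x_0,y_0;u_1,\dots,u_k)(x)=\{y:(x,y)\in K_k\}.$$

**Remark 3.1.** The epiderivative $D''_{wcr}F(x_0,y_0,u,0)(x)$ of [22] consists of the weakly minimal points of $D^2_{cr}F(x_0,y_0;u)(x)$. Under the weak domination property used in [22], one of these sets meets $\Omega_C$ exactly when the other does. Keeping the whole set makes that hypothesis unnecessary.

**Definition 3.2.** Let $K$ be a closed cone in a normed space $W$, let $L\subset W$ be a finite-dimensional subspace, and let $\Omega\subset W$. A subspace $V\subset L$ is *admissible* if
$$(\operatorname{cl}(K+V)+L)\cap\Omega\ne\emptyset .$$
The *depth* $d(K,L,\Omega)$ is the least dimension of an admissible subspace, or $\infty$ if there is none.

**Lemma 3.1.**

(i) *$V$ is admissible if and only if there are $w_j\in K$ and $l_j\in L$ such that $w_j-l_j$ converges to a point of $\Omega$ and $\operatorname{dist}(l_j,V)$ is bounded.*

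(ii) *The depth is finite if and only if $\operatorname{cl}(K+L)$ meets $\Omega$. In that case it is at most $\dim L$. If it is finite and positive, then $K+L$ is not closed and $K\cap L\neq\{0\}$.*

(iii) *Suppose that $\dim W<\infty$ and that $Q:W\to W'$ is a linear surjection with $K+\ker Q=K$. Then $QK$ is closed and $d(QK,QL,Q\Omega)=d(K,L,\Omega)$.*

*Proof.* (i) Necessity follows from the definition. For sufficiency, write $l_j=v_j+b_j$ with $v_j\in V$ and $b_j\in L$ bounded, and pass to a subsequence along which $b_j$ converges.

(ii) The first two assertions follow by taking $V=L$. If $K+L$ is closed, a finite depth is zero. If the depth is finite and positive, the sequence $l_j$ in (i) is unbounded. Along a subsequence, $l_j/\|l_j\|$ and $w_j/\|l_j\|$ then tend to the same unit vector, which lies in $K\cap L$.

(iii) We have $K=Q^{-1}(QK)$, so $QK$ is closed. Moreover,
$$\operatorname{cl}(K+V)+L=Q^{-1}\big(\operatorname{cl}(QK+QV)+QL\big).$$
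Finally, every subspace of $QL$ is the image of a subspace of $L$ of the same dimension. □

**Theorem 3.1.** *Let $\dim X<\infty$, $\Omega\subset Y$ and $k\ge0$. The following are equivalent:*

(a) *$D^{k+1}_{cr}F(x_0,y_0;u_1,\dots,u_k)(x)$ meets $\Omega$ for some critical chain and some $x\in X$;*

(b) *$d(K_0,X\times\{0\},\{0\}\times\Omega)\le k$;*

(c) *there are a subspace $V\subset X$ with $\dim V\le k$ and points $(x_j,y_j)\in K_0$ such that $y_j\to\omega\in\Omega$ and $\operatorname{dist}(x_j,V)$ is bounded.*

*Proof.* Lemma 3.1(i) gives (b)$\Leftrightarrow$(c). For a closed cone $K$ and $w\in K$, we have
$$R(K,w)=\operatorname{cl}(K-\mathbb R_+w).\tag{3.1}$$
Thus $K_k\subset\operatorname{cl}(K_0+\operatorname{span}\{u_1,\dots,u_k\}\times\{0\})$, and (a) implies (b).

We prove (c)$\Rightarrow$(a) by induction on $k$, for an arbitrary closed cone $K_0$. Give $X$ a Euclidean norm. If $(x_j)$ has a cluster point $x$, as it must when $k=0$, then $(x,\omega)\in K_0$ and the zero chain works.

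Otherwise, along a subsequence, $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to u_1$. Then $u_1\in V$ and $(u_1,0)\in K_0$. For large $j$ we have $\langle x_j,u_1\rangle\ge0$, so (3.1) gives
$$(x_j-\langle x_j,u_1\rangle u_1,\ y_j)\in K_1 .$$
The first components stay at bounded distance from $V\cap u_1^\perp$, whose dimension is at most $k-1$. Apply the induction hypothesis to $K_1$. □

**Remark 3.2.** For convex cones in finite dimensions, Theorem 3.1 is a form of conic expansion; see [15] and [13, Thm. 4], and [16] for iterated tangent cones. Removing the dominant directions of a sequence one at a time is also a known device, developed systematically in [8]. Identity (3.1) allows radial cones to do this without convexity.

Now let $W$ be Euclidean. Let $\mathrm{Gr}_m(W)$ be the Grassmannian of subspaces of codimension $m$, which is a definable manifold of dimension $m(\dim W-m)$. For $q\in K$, write
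$$K[q]=\operatorname{cl}(K+\mathbb Rq).$$

**Lemma 3.2.** *Let $K\subset W$ be a closed definable cone and $\Sigma\subset\mathrm{Gr}_m(W)$ a nonempty definable set. Let $p:\Sigma\to K\setminus\{0\}$ be definable, with $p(L)\in L$ and $K[p(L)]$ convex for all $L\in\Sigma$. Then there is a cell $M\subset K\setminus\{0\}$ such that the following holds for every $q\in M$.*

*Put $T_q=T(M,q)+\mathbb Rq$, and let $Q:W\to W/T_q$ be the quotient map. Then $K[q]$ is convex and $K[q]+T_q=K[q]$. Moreover, there are $m'\ge0$ and a nonempty definable set $\Sigma'\subset\mathrm{Gr}_{m'}(W/T_q)$ such that:*

(i) *each element of $\Sigma'$ equals $QL$ for some $L\in\Sigma$ for which $q$ is a positive multiple of $p(L)$;*

(ii) *if $m'\ge1$, then $\operatorname{codim}\Sigma\ge\operatorname{codim}\Sigma'+m'$.*

*Proof.* The set $\{(L,tp(L)):L\in\Sigma,\ t>0\}$ has dimension $\dim\Sigma+1$. Project it to $W$. There is a cell $M$ in the image over which all fibres $\Sigma_q$ satisfy
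$$\dim\Sigma+1=\dim M+\dim\Sigma_q .$$
Fix $q\in M$. The convex cone $K[q]$ contains the subspaces $T(M,q)$ and $\mathbb Rq$. Hence $K[q]+T_q=K[q]$.

Split $\Sigma_q$ according to the codimension $m'$ of $L+T_q$. Keep a piece of largest dimension, and let $\Sigma'$ be its image under $L\mapsto QL$. Put $\ell=\dim L$ and $\ell'=\dim QL$. Since $q\in L\cap T_q$, we have $\ell'\le\ell-1$. Also
$$\dim M\le\dim T_q=\ell+m-\ell'-m'.$$
For fixed $L'\in\Sigma'$, the $\ell$-dimensional subspaces $L$ with $q\in L\subset Q^{-1}L'$ form a Grassmannian of dimension $(\ell-1)(m-m')$. Consequently,
$$\dim\Sigma+1\le(\ell+m-\ell'-m')+(\ell-1)(m-m')+m'\ell'-\operatorname{codim}\Sigma'.$$
As $\dim\mathrm{Gr}_m(W)=\ell m$, this reads
$$\operatorname{codim}\Sigma\ge\operatorname{codim}\Sigma'+m'+(m'-1)(\ell-1-\ell'),$$
which proves (ii). □

**Theorem 3.2.** *Let $K\subset W$ be a closed convex definable cone and $\Omega\subset W$ a convex definable set. Then*
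$$\Sigma_k=\{L\in\mathrm{Gr}_m(W):k\le d(K,L,\Omega)<\infty\}$$
*has codimension at least $2k$.*

*Proof.* We use induction on $k$, for all $W,K,\Omega,m$ at once. The case $k=0$ is trivial. Let $k\ge1$ and $\Sigma_k\ne\emptyset$. By Lemma 3.1(ii), we can choose $p(L)\in K\cap L\setminus\{0\}$ definably. Apply Lemma 3.2.

Let $q\in M$ and $q\in L\in\Sigma_k$. If $V$ is admissible for $K[q]$, then $V+\mathbb Rq$ is admissible for $K$. Together with $K\subset K[q]$ and Lemma 3.1(iii), this gives
$$k-1\le d(QK[q],QL,Q\Omega)<\infty.\tag{3.2}$$
By induction, $\operatorname{codim}\Sigma'\ge2k-2$. The proof is therefore complete if $m'\ge2$ for some $q$.

If $m'\le1$, then $QK[q]+QL$ is closed, because every cone in dimension at most one is closed. The depth in (3.2) is then zero, so $k=1$. The convex cone $K+L$ is not closed, so its closure is not a subspace. This closure contains $L+T_q$, which excludes $m'=0$. If $m'=1$ and $\operatorname{codim}\Sigma'\ge1$, Lemma 3.2(ii) again completes the proof.

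It remains to exclude the case where $k=1$ and, for every $q\in M$, we have $m'=1$ and $\Sigma'$ has interior points.

*Step 1: in this case, $\Omega\cap T_q\neq\emptyset$ for every $q\in M$.* For $L$ as in Lemma 3.2(i), the cone $\operatorname{cl}(K+L)$ is a half-space bounded by $L+T_q$. Its interior lies in $K+L$ and so misses $\Omega$. Hence $\Omega$ meets the hyperplane $L+T_q$ and lies on one side of it.

There is therefore a nonempty open set $\Lambda$ of linear functionals on $W/T_q$, each of which vanishes somewhere on $Q\Omega$ and does not change sign there. Suppose that $0\notin Q\Omega$. Choose $\omega_0\in Q\Omega$ and $\lambda\in\Lambda$ with $\lambda(\omega_0)\ne0$. Choose $\omega_1\in Q\Omega$ with $\lambda(\omega_1)=0$. Since $\omega_1\ne0$, a small perturbation of $\lambda$ has opposite signs at $\omega_0$ and $\omega_1$, a contradiction.

*Step 2: integration along $M$.* Choose definably $\omega(q)\in\Omega$ and $\alpha(q)\in\mathbb R$ with $\omega(q)+\alpha(q)q\in T(M,q)$. These maps are continuous on a nonempty relatively open subset of $M$. Peano's theorem, applied in a chart, gives a curve $\gamma:[0,\varepsilon]\to M$ in this subset with
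$$\gamma'=\omega(\gamma)+\alpha(\gamma)\gamma .$$
Put $\rho(t)=\exp(-\int_0^t\alpha(\gamma(s))\,ds)$. Then
$$\rho(\varepsilon)\gamma(\varepsilon)-\gamma(0)=\int_0^\varepsilon\rho(t)\,\omega(\gamma(t))\,dt .$$
Divide by $\int_0^\varepsilon\rho$. The right side then lies in the convex hull of a compact subset of $\Omega$, and hence in $\Omega$. The left side lies in $K+\mathbb R\gamma(0)$. Some $L\in\Sigma_1$ contains $\gamma(0)$, and this $L$ has depth zero. This contradiction completes the proof. □

**Remark 3.3.** For $\Omega=\{w\}$, the depth is the least dimension of an affine subspace of $w+L$ at distance zero from $K$. It is finite and positive exactly when the conic system $(w+L)\cap K$ is weakly infeasible. Worst-case bounds on this dimension appear in [13, 14]. Theorem 3.2 bounds the size of the set of instances on which a given value occurs.

Without convexity, we replace the quotient argument by differentiation of a value function. Let $\hat X$ and $Y$ be Euclidean spaces, and give $\mathcal L(\hat X,Y)$ the trace inner product. Write $\mu\otimes\xi$ for the matrix $\mu\xi^{\top}$, and put
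$$P_B(\xi,y)=y+B\xi\qquad(B\in\mathcal L(\hat X,Y)).$$

**Theorem 3.3.** *Let $K\subset\hat X\times Y$ be a closed definable cone. Let $\Sigma\subset\mathcal L(\hat X,Y)$ be a cell, with normal space $N_B$ at $B$. Let $\omega:\Sigma\to Y$ be a definable $C^1$ map with $\omega(B)\in\operatorname{cl}(P_BK)\setminus P_BK$.*

*Say that a subspace $V\subset\hat X$ reaches $\omega(B)$ if there are $(\xi^j,y^j)\in K$ with $P_B(\xi^j,y^j)\to\omega(B)$ and $\operatorname{dist}(\xi^j,V)$ bounded.*

(i) *For $B$ outside a definable subset of $\Sigma$ of smaller dimension, there are unit vectors $\lambda\in Y$ and $\xi_1\in\hat X$ such that*
$$\langle\lambda,\omega(B)\rangle=0,\qquad(\xi_1,-B\xi_1)\in K,\qquad\lambda\otimes\xi_1\in N_B,$$
*and the subspace $\{J^\top\lambda:J\in N_B\}$ reaches $\omega(B)$.*

(ii) *Let $\xi:\Sigma\to\hat X$ be $C^1$, with $(\xi(B),-B\xi(B))\in K$ for all $B$. Then, for each $B$, either $\mathbb R\xi(B)$ reaches $\omega(B)$, or there is $\mu\in Y$ with $\mu\otimes\xi(B)\in N_B$ and $\langle\mu,\omega(B)\rangle\ne0$.*

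*Proof.* (i) For $B\in\Sigma$ and $\kappa,r>0$, define
$$\theta(B,\kappa,r)=\min\{\|P_Bw-\kappa\omega(B)\|:w\in K,\ \|w\|\le r\}.$$
This definable function is positive and tends to zero as $r\to\infty$. Apply Lemma 2.1 in the variables $(B,\kappa)$. For every $B$ outside a set of smaller dimension, its conclusion holds for some $\kappa$. Fix such a pair.

Let $w^j=(\xi^j,y^j)$ be a minimizer for $r=j$, and let $\lambda_j$ be the unit vector in the direction of $P_Bw^j-\kappa\omega(B)$. The function $(B',\kappa')\mapsto\|P_{B'}w^j-\kappa'\omega(B')\|$ majorizes $\theta(\cdot,\cdot,j)$, with equality at $(B,\kappa)$. For large $j$, both are differentiable there, so their derivatives agree. Thus
$$\langle\lambda_j,\omega(B)\rangle\to0,\qquad\langle\lambda_j,H\xi^j-\kappa\omega'(B)H\rangle\to0\quad\text{for all }H\in T(\Sigma,B).$$
The second relation shows that the tangential component of $\lambda_j\otimes\xi^j$ is bounded. Hence
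$$\lambda_j\otimes\xi^j=J_j+O(1),\qquad J_j\in N_B.\tag{3.3}$$

Since $K$ is closed and $\omega(B)\notin P_BK$, we have $\|\xi^j\|\to\infty$. Pass to a subsequence with $\lambda_j\to\lambda$ and $\xi^j/\|\xi^j\|\to\xi_1$. Then $\lambda\perp\omega(B)$. Dividing $w^j$ and (3.3) by $\|\xi^j\|$ gives $(\xi_1,-B\xi_1)\in K$ and $\lambda\otimes\xi_1\in N_B$. Transposing (3.3) and applying it to $\lambda$ gives
$$\langle\lambda_j,\lambda\rangle\,\xi^j=J_j^\top\lambda+O(1).$$
As $\langle\lambda_j,\lambda\rangle\to1$, the sequence $w^j/\kappa$ proves the last assertion.

(ii) The vectors $\mu$ with $\mu\otimes\xi(B)\in N_B$ form the orthogonal complement of $\{H\xi(B):H\in T(\Sigma,B)\}$. If they are all orthogonal to $\omega(B)$, then $\omega(B)=-H\xi(B)$ for some tangent vector $H$. Take a curve $B_t$ in $\Sigma$ with $B_0=B$ and initial velocity $H$. For $t>0$, put
$$w_t=t^{-1}(\xi(B_t),-B_t\xi(B_t))\in K.$$
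Then $P_Bw_t=t^{-1}(B-B_t)\xi(B_t)\to\omega(B)$ as $t\downarrow0$. The first component of $w_t$ is $t^{-1}\xi(B)+O(1)$. Hence $\mathbb R\xi(B)$ reaches $\omega(B)$. □

**Remark 3.4.** Differentiating a value function at a generic parameter is a standard tool in tame optimization; compare [3]. Estimate (3.3) is also in the spirit of Teissier's estimates for parameter derivatives along a generic stratum [19].

## 4. Optimality conditions of problem (SP)

In this section, we first find the order needed in the worst case and then bound the order needed generically.

**Definition 4.1.** Let $k\ge1$. A feasible pair $(x_0,y_0)$ satisfies $(\mathrm R_k)$ if
$$D^k_{cr}F_U(x_0,y_0;u_1,\dots,u_{k-1})(x)\cap\Omega_C=\emptyset$$
for every critical chain $u_1,\dots,u_{k-1}$ and every $x\in X$.

When $\dim X<\infty$, the *depth of the pair* is $d(K_0,X\times\{0\},\{0\}\times\Omega_C)$, where $K_0=R(\operatorname{epi}F_U,(x_0,y_0))$.

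**Theorem 4.1.** *Let $\dim X=n<\infty$. A feasible pair satisfies $(\mathrm R_k)$ if and only if its depth is at least $k$. It is Benson proper efficient if and only if its depth is infinite, and this holds if and only if it satisfies $(\mathrm R_{n+1})$.*

*Proof.* The first assertion is Theorem 3.1. Since
$$\operatorname{cl}(K_0+X\times\{0\})=X\times\operatorname{clcone}(F(U)+C-y_0),$$
the others follow from Lemma 3.1(ii). □

The next example shows that the order $n+1$ is optimal even for convex problems with two objectives. It uses a chain of quadratic inequalities of the kind familiar from [17]. In Examples 4.1–4.3 and Remark 4.1 we take $U=E$.

**Example 4.1.** Let $X=\mathbb R^k$ with $k\ge1$, and let $C=\mathbb R^2_+$. Let $\Gamma$ consist of those $(x,y)$ for which there is $v\ge-y_2$ such that
$$(w_1,\dots,w_{k+2}):=(x_1,\dots,x_k,v,y_1)\ge0,\qquad w_i^2\le w_{i-1}w_{i+1}\quad(2\le i\le k+1).$$
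This is a convex semialgebraic cone with $\Gamma+\{0\}\times C=\Gamma$. It is closed because $v^2\le x_ky_1$. Let $F$ have graph $\Gamma$, and consider the pair $(0,0)$.

For $t>0$, the choice $w_i=t^{i-k-1}$ shows that $(t,-1)\in F(E)$. Hence the pair is not Benson proper efficient.

Along any sequence in $\Gamma$ whose $y$-components tend to a point of $\Omega_C$, we have $y_1\to0$ and $\liminf v>0$. Eventually all $w_i$ are positive, and $w_i/w_{i+1}\ge v/y_1\to\infty$. Thus $x_k\to\infty$ and $x_i/x_{i+1}\to\infty$ for $i<k$. No nonzero linear functional of $x$ is bounded along the sequence, so the depth is $k$. The pair therefore satisfies $(\mathrm R_k)$.

Since $\dim\mathrm{Gr}_2(\mathbb R^{k+2})=2k$, the example also shows that Theorem 3.2 is sharp.

**Remark 4.1.** Both radial cones and finite dimension are needed in Theorem 4.1. Take $C=\mathbb R^2_+$.

(a) For $F(x)=\{(x^4,-x^2)\}$ on $\mathbb R$, the origin is not Benson proper efficient. The contingent cone of the epigraph there is $\mathbb R\times C$, and it is unchanged by taking contingent cones at vectors $(u,0)$. So the contingent analogue of $(\mathrm R_k)$ holds for every $k$.

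(b) If $\dim X=\infty$, choose unit vectors $e_i$ at mutual distances at least $1/2$. Put $F(0)=\{0\}$ and $F(ie_i)=\{(1/i,-1)\}$. The origin is again not Benson proper efficient. Suppose that some $(\mathrm R_k)$ fails. By (3.1), there are a finite-dimensional $V$, numbers $s_j\ge0$, indices $i_j$ and points $c_j\in C$ such that $s_j(1/i_j,-1)+c_j$ tends to a point of $\Omega_C$ and $\operatorname{dist}(s_ji_je_{i_j},V)$ is bounded. This forces $\liminf s_j>0$ and $i_j\to\infty$. Hence $\operatorname{dist}(e_{i_j},V)\to0$, which is impossible.

The same argument gives an exact criterion for multipliers in terms of the map $(F,G)$.

**Theorem 4.2.** *Let $\dim X=n<\infty$, let $C$ have a compact base, and let $(x_0,y_0)$ be a feasible pair. Suppose that $(F,G)$ is generalized $C\times D$-convex at $(x_0,y_0,0)$. The following are equivalent:*

(a) *there are $\phi\in C^{+i}$ and $\psi\in D^+$ with $\phi(y-y_0)+\psi(z)\ge0$ for all $(y,z)\in(F,G)(E)$;*

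(b) *$D^{n+1}_{cr}(F,G)(x_0,y_0,0;u_1,\dots,u_n)(x)$ misses $\Omega_C\times\{0\}$ for every critical chain and every $x\in X$.*

*Proof.* By Theorem 3.1 and Lemma 3.1(ii), condition (b) says that the closed convex cone
$$\operatorname{clcone}\big((F,G)(E)+C\times D-(y_0,0)\big)$$
misses $\Omega_C\times\{0\}$. This follows from (a). Conversely, let $C_0$ be a compact base of $C$, and separate the cone strictly from $(-C_0)\times\{0\}$. The resulting functional $(\phi,\psi)$ is nonnegative on the cone, and $\phi>0$ on $C_0$. Since the cone contains $\{0\}\times D$, we have $\psi\in D^+$. □

**Remark 4.2.** Condition (b) does not follow from Benson proper efficiency, and [22, Thm. 4.2] needs an additional hypothesis. Take $F(x)=\{x\}$ and $G(x)=\{x^2\}$ on $\mathbb R$, with $C=D=\mathbb R_+$. Its assumptions hold at the origin with the zero direction. The epiderivative at $x$ contains $(x,0)$ for every real $x$, so its conclusion fails for every $\phi>0$.

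We now come to the main result. Let $X=\mathbb R^n$ and $Y=\mathbb R^m$. For $A\in\mathcal L(X,Y)$, let $(\mathrm{SP}_A)$ be the problem with objective $x\mapsto F(x)+Ax$ and feasible set $U$. Define
$$\mathcal A_k=\{A:\text{some feasible pair of }(\mathrm{SP}_A)\text{ satisfies }(\mathrm R_k)\text{ but is not Benson proper efficient}\}.$$
Let $\mathcal A_k^c$ be the subset for which this pair can be chosen so that $F_U+A$ is generalized $C$-convex at it. If $\operatorname{epi}F_U$ is convex, then $\mathcal A_k^c=\mathcal A_k$.

**Theorem 4.3.** *Suppose that $C$ and $F_U$ are definable. Then, for every $k\ge1$, the sets $\mathcal A_k$ and $\mathcal A^c_k$ are definable, and*

(i) *$\operatorname{codim}\mathcal A_k\ge k+2-m$;*

(ii) *$\operatorname{codim}\mathcal A^c_k\ge2k+2-m$.*

*Proof.* Both sets are given by first-order formulas. Let $\mathcal A$ be either of them, and assume that it is nonempty.

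*Step 1: homogenization.* Put $\hat X=\mathbb R\times X$ and
$$K=\operatorname{clcone}(\{1\}\times\operatorname{epi}F_U)\subset W:=\hat X\times Y,\qquad\Omega=\{0\}\times\Omega_C .$$
For $A\in\mathcal A$, choose definably a pair $(x_0(A),b(A))$ witnessing that $A\in\mathcal A$. Define $B\in\mathcal L(\hat X,Y)$ by $B(\sigma,x)=Ax-\sigma b(A)$. The set $\Sigma$ of these maps is a graph over $\mathcal A$, so
$$\operatorname{codim}\Sigma=\operatorname{codim}\mathcal A+m.\tag{4.1}$$

Put $\xi_0=(1,x_0)$, $p=(\xi_0,-B\xi_0)$ and $L_B=\ker P_B$. Then $p\in K\cap L_B$. The linear surjection
$$\Theta(\sigma,x,y)=(x-\sigma x_0,\ y+Ax-\sigma b)$$
has kernel $\mathbb Rp$. It maps $L_B$ onto $X\times\{0\}$, and it maps $\operatorname{cone}(\{1\}\times\operatorname{epi}F_U)$ onto $\operatorname{cone}(\operatorname{epi}(F_U+A)-(x_0,b))$. Hence $\Theta K[p]$ is the radial cone at the chosen pair. Lemma 3.1(iii) and Theorem 4.1 give
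$$k\le d(K[p],L_B,\Omega)<\infty.\tag{4.2}$$

*Step 2: proof of* (ii). Here every $K[p]$ is convex. The map $B\mapsto L_B$ is a definable chart of $\mathrm{Gr}_m(W)$, so Lemma 3.2 applies to $\Sigma$. Fix any $q\in M$.

By (4.2) and Lemma 3.1(iii), each $L'\in\Sigma'$ satisfies $k\le d(QK[q],L',Q\Omega)<\infty$. In particular, $QK[q]+L'$ is not closed, which forces $m'\ge2$. Theorem 3.2 gives $\operatorname{codim}\Sigma'\ge2k$. Thus $\operatorname{codim}\Sigma\ge2k+2$, and (4.1) proves (ii).

*Step 3: proof of* (i), *apart from one case.* By (4.2), $P_BK$ misses $\Omega_C$, while its closure meets $\Omega_C$. Choose definably a unit vector $\omega(B)\in\operatorname{cl}(P_BK)\cap\Omega_C$. If $V\subset\hat X$ reaches $\omega(B)$, then applying $\Theta$ to the corresponding sequence and using Theorem 3.1 yields
$$\dim\big((V+\mathbb R\xi_0)/\mathbb R\xi_0\big)\ge k.\tag{4.3}$$

Replace $\Sigma$ by a cell of the same dimension on which $\xi_0$ and $\omega$ are $C^1$. The properties in Theorem 3.3(i) are first-order. After a definable choice and another such replacement, we may assume that they hold throughout $\Sigma$, with $C^1$ maps $\lambda$ and $\xi_1$.

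Fix $B\in\Sigma$ and consider the linear map
$$\Psi:N_B\to\hat X/\mathbb R\xi_0,\qquad\Psi(J)=J^\top\lambda+\mathbb R\xi_0 .$$
By (4.3), its rank is at least $k$. In view of (4.1), we must prove that $\dim N_B\ge k+2$. It suffices to find two independent elements of $\ker\Psi$.

By (4.3), the line $\mathbb R\xi_0$ does not reach $\omega$. Theorem 3.3(ii) gives $\mu_0$ with
$$\mu_0\otimes\xi_0\in N_B,\qquad\langle\mu_0,\omega\rangle\ne0.\tag{4.4}$$
This matrix is a first element of the kernel.

If $\xi_1\in\mathbb R\xi_0$, a second element is $\lambda\otimes\xi_0$. It is independent of the first because $\lambda\perp\omega$.

If $\xi_1\notin\mathbb R\xi_0$ and $k\ge2$, then $\mathbb R\xi_1$ does not reach $\omega$ either. So there is $\mu_1$ with $\mu_1\otimes\xi_1\in N_B$ and $\langle\mu_1,\omega\rangle\ne0$. The nonzero matrix
$$(\mu_1-\langle\mu_1,\lambda\rangle\lambda)\otimes\xi_1$$
lies in $\ker\Psi$ and is independent of $\mu_0\otimes\xi_0$.

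*Step 4: the remaining case.* Suppose that $k=1$ and $\dim N_B\le2$. By Step 3, $\xi_1\notin\mathbb R\xi_0$ throughout $\Sigma$. Since $\lambda\perp\omega$, we have $m\ge2$. By (4.1), $m=2$ and, after shrinking, $\Sigma$ is the graph of a $C^1$ map $b$ over an open set of matrices $A$.

The vector $\omega$ is not interior to $-C$, since otherwise $P_BK$ would meet $\Omega_C$. It is therefore one of at most two unit vectors. Shrinking again, we may take $\omega$ and $\lambda$ to be constant.

Write $\xi_1=(\sigma_1,x_1)$, where $\sigma_1\ge0$ by the definition of $K$. The relation $\lambda\otimes\xi_1\in N_B$ says that
$$\langle\lambda,Hx_1-\sigma_1b'(A)H\rangle=0\quad\text{for all }H\in\mathcal L(X,Y).$$
Thus $\sigma_1>0$, and we rescale so that $\sigma_1=1$. In the coordinates $A=\lambda\otimes a+\omega\otimes h$, the function $\langle\lambda,b\rangle$ has zero gradient in $h$ and gradient $x_1$ in $a$. Hence both $\langle\lambda,b\rangle$ and $x_1$ are locally independent of $h$.

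Fix $A$, with its associated map $B$, and put $A_h=A+\omega\otimes h$ for small $h$. The point $(1,x_1,b(A_h)-A_hx_1)$ lies in $K$. Its image under $P_B$ is
$$b(A_h)-b(A)-\langle h,x_1\rangle\omega=g(h)\,\omega,$$
where $g$ is a real $C^1$ function with $g(0)=0$. By (4.4),
$$\langle\mu_0,b'(A)(\omega\otimes h)\rangle=\langle\mu_0,\omega\rangle\langle h,x_0\rangle .$$
It follows that $\nabla g(0)=x_0-x_1\ne0$. So $g(h)>0$ for some $h$, and $P_BK$ meets $\Omega_C$. This contradiction completes the proof. □

**Corollary 4.1.** *Let $C$ and $F_U$ be definable, and let $m\ge2$. For all $A$ in an open dense set of full measure, the following statements hold at every feasible pair of $(\mathrm{SP}_A)$.*

(i) *Benson proper efficiency is equivalent to $(\mathrm R_{m-1})$.*

(ii) *If $F_U+A$ is generalized $C$-convex at the pair, Benson proper efficiency is equivalent to $(\mathrm R_{\lfloor m/2\rfloor})$.*

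*Proof.* Necessity follows from Theorem 4.1. By Theorem 4.3, the sets $\mathcal A_{m-1}$ and $\mathcal A^c_{\lfloor m/2\rfloor}$ have positive codimension. Remove their closures. □

The next example shows that Theorem 4.3(ii) is sharp for all $k\ge1$ and $m\ge2$.

**Example 4.2.** Let $X=\mathbb R^k$ and $C=\mathbb R^m_+$. Choose pairs $(i_j,l_j)\in\{1,2\}\times\{1,\dots,k\}$ for $j=3,\dots,m$, taking $\min\{m-2,2k\}$ distinct values. For $i=1,2$, put
$$\eta_i(x,y)=y_i+\sum_{j:\,i_j=i}\Big[x_{l_j}-\tfrac12\max\{0,1+x_{l_j}-y_j\}^2\Big].$$
These functions are concave, $C^1$ and nondecreasing in $y$. With $\Gamma$ from Example 4.1, define
$$F(x)=\{y:(x,\eta(x,y))\in\Gamma\}.$$
The graph of $F$ equals its epigraph and is closed, convex and semialgebraic.

Take $g_3,\dots,g_m>0$ and $a_3,\dots,a_m\in\mathbb R^k$. Let $A$ have rows $a_1,\dots,a_m$, where
$$a_i=\sum_{j:\,i_j=i}\big[(1-g_j)e_{l_j}-g_ja_j\big],\qquad i=1,2,\tag{4.5}$$
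and $e_l$ are the coordinate vectors. Put $b_j=1-g_j$ for $j\ge3$, and $b_i=\frac12\sum_{j:\,i_j=i}g_j^2$ for $i=1,2$.

We have $\operatorname{epi}(F+A)=\Phi^{-1}(\Gamma)$, where $\Phi(x,y)=(x,\eta(x,y-Ax))$. Moreover, $\Phi(0,b)=0$, and (4.5) gives
$$\Phi'(0,b)(x,y)=(x,\Pi y),\qquad(\Pi y)_i=y_i+\sum_{j:\,i_j=i}g_jy_j .$$
This derivative is surjective. Hence the contingent cone of $\operatorname{epi}(F+A)$ at $(0,b)$ is $\Phi'(0,b)^{-1}\Gamma$. By convexity, this is also the radial cone. Since $\Pi\Omega_C=-\mathbb R^2_+\setminus\{0\}$, Lemma 3.1(iii) and Example 4.1 show that $(0,b)$ has depth $k$. Thus $A\in\mathcal A_k^c$.

At $g_j=1$, $a_j=0$ $(j\ge3)$, the map $(g,a_3,\dots,a_m)\mapsto A$ has rank $(m-2)k+\min\{m-2,2k\}$. Together with Theorem 4.3(ii), this gives
$$\operatorname{codim}\mathcal A^c_k=\max\{0,\ 2k+2-m\}.$$
For $m\ge4$ and $k=\lfloor m/2\rfloor-1$, the set $\mathcal A_k^c$ has interior points. So the order in Corollary 4.1(ii) cannot be lowered.

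Finally, we show that the bound in Theorem 4.3(ii) can fail without generalized convexity.

**Example 4.3.** Let $E=\{0,1\}\subset\mathbb R$, $C=\mathbb R^3_+$, and
$$F(0)=\{y:y_1+y_2+2y_3\ge0\},\qquad F(1)=\{y:y_1+y_3\ge\min\{y_2,0\}^2\}.$$
Given any perturbation $Ax=xa$, choose $b\in a+\mathbb R(1,0,-1)$ with $b_1+b_2+2b_3=0$. Then $(0,b)$ is a feasible pair, and $\operatorname{epi}(F+A)-(0,b)=\operatorname{epi}F$.

Since $(t^2,-t,0)\in F(1)$ for $t>0$, this pair is not Benson proper efficient. Its radial cone is contained in the union of $\{0\}\times F(0)$ and
$$\{(x,y):x\ge0,\ y_1+y_3\ge0,\ x(y_1+y_3)\ge\min\{y_2,0\}^2\}.$$
Neither set contains a point with $y\in\Omega_C$, so $(\mathrm R_1)$ holds. Hence every $A$ belongs to $\mathcal A_1$. By Corollary 4.1(i), the best generic order for definable problems with three objectives is exactly two.

## 5. Concluding remarks

The second-order construction of [22] is the second member of a hierarchy that characterizes Benson proper efficiency at order $n+1$ when there are $n$ variables. For definable data with $m\ge2$ objectives, the generic order is bounded in terms of $m$ alone. The best such bound is $\lfloor m/2\rfloor$ for convex problems. For nonconvex problems, it equals $m-1$ when $m=2$ or $3$, and it lies between $\lfloor m/2\rfloor$ and $m-1$ in general. We have not determined its exact value for $m\ge4$.
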